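# A Short Proof of Quadratic Convergence for Fan's Modified Levenberg–Marquardt Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Fan's theorem on the modified Levenberg–Marquardt algorithm for a possibly singular system $F(x)=0$, where $F$ and its Jacobian are Lipschitz continuous. The theorem says that if the iterates tend to a solution near which $\|F(x)\|$ provides a local error bound, then they converge quadratically. The proof compares the value of the regularized model at the trial step with its values at two other points, and then applies the triangle inequality. It uses no singular value decomposition, no optimality condition for the subproblem and no error bound for the gradient.

*Key words:* Singular nonlinear equations, Levenberg–Marquardt method, Local error bound, Quadratic convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system
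$$F(x)=0 \tag{1.1}$$
has a nonempty solution set $X^*$. We write $\|\cdot\|$ for the 2-norm, and $F_k=F(x_k)$, $J_k=J(x_k)$. At an iterate $x_k$, the method of Levenberg [7] and Marquardt [8] takes as its trial step $d_k$ the minimizer of
$$\psi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2,\qquad \lambda_k>0. \tag{1.2}$$
In its local analysis, nonsingularity of the Jacobian can be replaced by the following weaker condition.

**Definition 1.1.** The function $\|F(x)\|$ provides a *local error bound* for (1.1) on a set $N$ meeting $X^*$ if there is $c>0$ such that $c\operatorname{dist}(x,X^*)\le\|F(x)\|$ for every $x\in N$.

Under this condition, Yamashita and Fukushima [11] obtained a quadratic rate for $\lambda_k=\|F_k\|^2$ by comparing $d_k$ with the step to a nearest solution. When $\lambda_k$ has the order of $\|F_k\|$, their estimate gives only the order $3/2$. Fan and Yuan [5] recovered the order 2 through a singular value decomposition and matrix perturbation theory, an approach that is still in use [3]. Fan [4] applied it to an algorithm in which $\lambda_k=\mu_k\|F_k\|$ and $\mu_k$ is governed by a ratio test. The main result of that paper, [4, Theorem 4.1], is the subject of this note.

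Quadratic rates for related methods have also been proved without singular values. See Behling and Fischer [1], Marumo, Okuno and Takeda [9, 10], and the survey [6]. The arguments of this kind known to us work with the first-order optimality condition of the subproblem. In the most direct version, one first bounds $\|d_k\|$ as in [11]. One then derives an error bound for the gradient $J^TF$, and expands the gradient at $x_k+d_k$ with the help of the normal equations. Compare [2], where a gradient error bound is assumed.

We show that both of these further steps can be omitted: the comparison of [11] already gives the order 2. It contains the term $\lambda_k(e_k^2-\|d_k\|^2)$, where $e_k=\operatorname{dist}(x_k,X^*)$, and the loss of order comes from discarding $-\|d_k\|^2$. We keep the difference and use
$$e_k-\|d_k\|\le \operatorname{dist}(x_k+d_k,X^*). \tag{1.3}$$
This use of (1.3), which we have not seen elsewhere, is the contribution of the note. The other ingredients are known, and we prove them in full. The bound on $\|d_k\|$ follows [11] and [4]. The bound on $\mu_k$ adapts the majorization argument of [9] to the ratio test, and replaces the two-case estimate of the predicted reduction in [4]. The final summation of the steps is standard.

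Section 2 recalls the algorithm. Section 3 bounds $\mu_k$ and, as a by-product, proves global convergence for thresholds $0<p_0<p_1$. Section 4 proves the main theorem. Since the algorithm is unchanged, we refer to [4] for numerical results.

## 2. The Modified Levenberg–Marquardt Algorithm

The actual reduction, the predicted reduction and their ratio are
$$\mathrm{Ared}_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad \mathrm{Pred}_k=\|F_k\|^2-\|F_k+J_kd_k\|^2,\qquad r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.$$

**Algorithm 2.1** (Fan [4, Algorithm 2.2]).

*Step 1.* Choose $x_1\in\mathbb R^n$, $\varepsilon\ge0$, $\mu_1>m>0$ and $0\le p_0\le p_1\le p_2<1$. Put $k=1$.

*Step 2.* Stop if $\|J_k^TF_k\|\le\varepsilon$. Otherwise put $\lambda_k=\mu_k\|F_k\|$ and compute the minimizer $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$ of (1.2).

*Step 3.* If $r_k>p_0$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.

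*Step 4.* Put
$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/4,\,m\},& r_k>p_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

As usual in statements about convergence, we consider runs that do not stop. Then $F_k\ne0$, $d_k\neq0$ and $\mu_k\ge m$ for every $k$. Our first comparison, $\psi_k(d_k)\le\psi_k(0)$, gives
$$0<\mu_k\|F_k\|\,\|d_k\|^2\le \mathrm{Pred}_k\le\|F_k\|^2. \tag{2.1}$$

## 3. Global Convergence

The smoothness hypothesis is that of [4].

**Assumption 3.1.** There are constants $L_1,L_2>0$ such that, for all $x,y$,
$$\|J(y)-J(x)\|\le L_1\|y-x\|,\qquad \|F(y)-F(x)\|\le L_2\|y-x\|.$$

Integrating $J$ along a segment gives
$$\|F(x_k+d)-F_k-J_kd\|\le L_1\|d\|^2\qquad\text{for all } d. \tag{3.1}$$

**Lemma 3.1.** *Under Assumption 3.1, there is a constant $M$ such that $\mu_k\le M$ for all $k$.*

*Proof.* By (2.1), $\|F_k+J_kd_k\|\le\|F_k\|$ and $\|d_k\|^2\le\|F_k\|/m$. Put $K=2L_1+L_1^2/m$. Then (3.1) and (2.1) yield
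$$
\begin{aligned}
\mathrm{Pred}_k-\mathrm{Ared}_k&=\|F(x_k+d_k)\|^2-\|F_k+J_kd_k\|^2\\
&\le 2L_1\|F_k\|\,\|d_k\|^2+L_1^2\|d_k\|^4
\le K\|F_k\|\,\|d_k\|^2\le\frac{K}{\mu_k}\,\mathrm{Pred}_k .
\end{aligned}
$$
Thus $r_k\ge1-K/\mu_k$, and Step 4 can increase $\mu_k$ only when $\mu_k<K/(1-p_1)$. We may therefore take $M=\max\{\mu_1,\,4K/(1-p_1)\}$. ∎

The lemma also gives a quick proof of the global result of [4]. This result is not used in Section 4.

**Theorem 3.1.** *If Assumption 3.1 holds and $0<p_0<p_1$, then $\|J_k^TF_k\|\to0$.*

*Proof.* Put $g_k=J_k^TF_k$ and $B=L_2^2+M\|F_1\|$. Since $\|J_k\|\le L_2$ and $\|F_k\|$ is nonincreasing, we have $\|J_k\|^2+\lambda_k\le B$. Hence
$$\mathrm{Pred}_k\ge\|F_k\|^2-\psi_k(d_k)\ge\|F_k\|^2-\psi_k(-g_k/B)\ge\|g_k\|^2/B .$$
Every rejection multiplies $\mu_k$ by 4, so infinitely many steps are accepted by Lemma 3.1. Each of them lowers $\|F\|^2$ by at least $p_0\|g_k\|^2/B$, so $g_k\to0$ along the accepted iterations. A rejected iteration has the same $g_k$ as the next accepted one. ∎

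The condition $p_0<p_1$ excludes the tie $r_k=p_0=p_1$, at which Steps 3 and 4 would repeat one iteration forever. The next section allows all $0\le p_0\le p_1\le p_2<1$.

## 4. Local Convergence

We make the same local hypotheses as [4, Section 4].

**Assumption 4.1.** The sequence $\{x_k\}$ converges to a point $x^*\in X^*$, and there are $b,c>0$ such that
$$c\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{whenever }\|x-x^*\|\le b. \tag{4.1}$$

Let $\bar x_k$ be a point of the closed set $X^*$ nearest to $x_k$, and write
$$e_k=\|\bar x_k-x_k\|,\qquad y_k=\|F(x_k+d_k)\|.$$
Then $0<e_k\le\|x_k-x^*\|\to0$. For large $k$ we have $c\,e_k\le\|F_k\|\le L_2e_k$, and so by Lemma 3.1
$$mc\,e_k\le\lambda_k\le ML_2\,e_k. \tag{4.2}$$

**Lemma 4.1.** *Under Assumptions 3.1 and 4.1, there is a constant $C$ such that, for all large $k$,*
$$\|d_k\|\le2e_k\qquad\text{and}\qquad y_k\le Ce_k^2 .$$

*Proof.* Since $F(\bar x_k)=0$, (3.1) gives $\|F_k+J_k(\bar x_k-x_k)\|\le L_1e_k^2$. Our second comparison, $\psi_k(d_k)\le\psi_k(\bar x_k-x_k)$, therefore implies
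$$\|F_k+J_kd_k\|^2\le L_1^2e_k^4+\lambda_k\bigl(e_k^2-\|d_k\|^2\bigr). \tag{4.3}$$
The left side is nonnegative, so by (4.2), $\|d_k\|^2\le e_k^2+L_1^2e_k^3/(mc)\le4e_k^2$ for large $k$. This is the first claim.

In particular $x_k+d_k\to x^*$, so (4.1) applies at $x_k+d_k$ for large $k$. Using in turn $(e_k-\|d_k\|)^2\ge0$, the triangle inequality (1.3), and (4.1), we obtain
$$e_k^2-\|d_k\|^2\le2e_k\bigl(e_k-\|d_k\|\bigr)\le2e_k\operatorname{dist}(x_k+d_k,X^*)\le\frac{2e_ky_k}{c}. \tag{4.4}$$
Now (3.1), (4.2)–(4.4) and $\|d_k\|\le2e_k$ give
$$y_k^2\le2\|F_k+J_kd_k\|^2+2L_1^2\|d_k\|^4\le34L_1^2e_k^4+\frac{4ML_2}{c}\,e_k^2\,y_k .$$
Thus $t=y_k/e_k^2$ satisfies $t^2\le34L_1^2+(4ML_2/c)\,t$, which forces $t\le C:=6L_1+4ML_2/c$. ∎

The main theorem follows.

**Theorem 4.1** (Fan [4, Theorem 4.1]). *Let Assumptions 3.1 and 4.1 hold. Then the iterates of Algorithm 2.1 converge to $x^*$ quadratically:*
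$$\|x_{k+1}-x^*\|=O\bigl(\|x_k-x^*\|^2\bigr).$$

*Proof.* By Lemma 4.1, $y_k/\|F_k\|\le Ce_k/c\to0$. Hence, for large $k$, we have $\mathrm{Ared}_k>0$ and, by (2.1),
$$r_k\ge\frac{\mathrm{Ared}_k}{\|F_k\|^2}=1-\frac{y_k^2}{\|F_k\|^2}>p_0 .$$
So $x_{k+1}=x_k+d_k$ for all large $k$, and (4.1) and Lemma 4.1 then give
$$e_{k+1}\le\frac{y_k}{c}\le\frac Cc\,e_k^2\le\frac{e_k}{2}.$$
Summing the remaining steps, we conclude that for all large $k$,
$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|d_j\|\le2\sum_{j>k}e_j\le4e_{k+1}\le\frac{4C}{c}\,\|x_k-x^*\|^2. \qquad ∎$$

**Remark 4.1.** The whole proof of Theorem 4.1, including Lemmas 3.1 and 4.1, uses only two facts about the nonzero step $d_k$:
$$\psi_k(d_k)\le\psi_k(0)\qquad\text{and}\qquad\psi_k(d_k)\le\psi_k(\bar x_k-x_k).$$
It never differentiates $\psi_k$, and it uses neither the convexity of the subproblem nor the fact that the norm comes from an inner product.
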